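\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\err}{err}

\title[A short proof for semi-autonomous NODEs]{A Short Proof of the Approximation Rate of Semi-Autonomous Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

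\begin{document}

\begin{abstract}
Li, Liu, Liverani and Zuazua showed that a semi-autonomous neural ODE of width $P$ can follow the trajectories of a Sobolev vector field, uniformly over a compact set of initial data, with error $\mathcal{O}(P^{-1/2})$. Their argument rests on a theorem of Klusowski and Barron, which is proved by stratified sampling, symmetrization and chaining. We give a self-contained proof that uses none of these. We write the vector field as the mean of a random neuron, round the neuron to a grid, and sample only the rounding error. A scalar tail bound and a union bound then suffice. The qualitative approximation theorem and the rate for transport equations follow in a few lines. A variant with unbiased rounding gives the rate $P^{-1/2-3/(2(d+1))}$ in dimension $d$ without discrepancy theory.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Neural ODEs}
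A neural ordinary differential equation (NODE) is an ODE whose right-hand side is a neural network \cite{Chen}. If the weights vary in time, a new set of them must be stored for each time step. Li, Liu, Liverani and Zuazua \cite{LLLZ} proposed to keep the weights constant and to treat time as one more input:
\begin{equation}\label{eq:node}
 \dot\x=f_\Theta(\x,t):=\sum_{i=1}^P W_i\circ\boldsymbol{\sigma}(A_i^1\x+A_i^2t+B_i),\qquad \x(0)=z_0\in\R^d .
\end{equation}
Here $\boldsymbol{\sigma}$ is the componentwise ReLU and $\circ$ is the componentwise product. They call \eqref{eq:node} a \emph{semi-autonomous NODE} (SA-NODE) of width $P$, and ask how closely it can follow a given system
\begin{equation}\label{eq:ode}
 \dot\z=f(\z,t),\qquad \z(0)=z_0 .
\end{equation}

\subsection{Main results}
This paper gives simpler proofs of the approximation results of \cite{LLLZ}, with the same hypotheses and conclusions.
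\begin{enumerate}
\item The central result is Theorem~\ref{th:rate}, which is \cite[Thm.~2.3]{LLLZ}. Suppose that $f$ is Lipschitz in space and locally of class $\cH^k$ with $k>(d+1)/2+2$. For every compact set $K$ and every $P\ge3$, some SA-NODE of width $P$ satisfies
\[
 \sup_{z_0\in K}\ \sup_{t\in[0,T]}\|\z_{z_0}(t)-\x_{z_0}(t)\|\le \frac{C_{T,K,f}}{\sqrt P}.
\]
\item The same lemmas give the qualitative result for Lipschitz fields (Theorem~\ref{th:uap}) and the Wasserstein rate for transport equations (Theorem~\ref{th:trans}).
\item A short supplement gives the faster rate of \cite[Rem.~3.6]{LLLZ} (Theorem~\ref{th:fast}), which is deduced there from results in geometric discrepancy theory.
\end{enumerate}
No theorem about neural networks or empirical processes is assumed.

\subsection{Methodology}\label{sec:method}

\subsubsection*{Quantitative convergence}
Up to an affine term, each component of $f$ is the expectation of one random neuron. The average of $N$ independent copies has error of order $N^{-1/2}$ at any fixed point. The difficulty is to keep this order at all points at once. A union bound does not achieve this, since at each point the probability of exceeding $CN^{-1/2}$ need not tend to zero, while the number of points to be checked grows with $N$.

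We therefore write
\[
 \text{neuron}=\text{rounded neuron}+\text{rounding error},
\]
where the parameters are rounded to a grid of mesh $1/m$ with about $N$ points. The expectation of the first term is already a network with about $N$ neurons, so we keep it exactly. The second term consists of two neurons and has size $\mathcal{O}(1/m)$. When we sample only this term, the probability of failure at a point drops to $e^{-cm^2}$. The number of points is polynomial in $m$, so the union bound now succeeds. One application of Gr\"onwall's inequality passes from vector fields to trajectories.

\subsubsection*{Qualitative convergence}
We approximate $f$ by a polynomial and apply the same lemmas.

\subsubsection*{Transport equation}
As in \cite{LLLZ}, we compare the two solutions along their characteristics.

\subsection{Related works}
The proof in \cite{LLLZ} embeds $\cH^k$ in a spectral Barron space and quotes \cite[Thm.~2]{KB}. That theorem is proved by dividing the parameters into strata, allocating samples among the strata, symmetrizing, and applying Dudley's entropy integral. The Lipschitz constant of the network is then tracked for use in Gr\"onwall's inequality. The qualitative theorem has a separate proof, based on the density theorem in \cite{Pinkus} and a bootstrap argument. The same scheme is used for control-affine systems in \cite{JG}. Other recent work on SA-NODEs concerns interpolation \cite{ALZ} and long time horizons \cite{LM}.

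Other known arguments give a uniform rate $P^{-1/2}$ for shallow networks and could replace \cite{KB}. The shortest that we know combines symmetrization with the contraction principle for Rademacher processes \cite[Thm.~12]{EMWW}. One can also use Vapnik--Chervonenkis theory \cite[Prop.~2.2]{CPV}, or sample in the type~2 space $\mathcal{W}^{1,q}$ and apply a Sobolev embedding (see \cite{GGJKS,VW}). Each of these routes needs an inequality for the expected norm of a sum of random functions. The proof below needs only a tail bound for a sum of bounded real random variables, which we prove in three lines.

The ideas that we combine have a history. Sampling from an integral representation is due to Maurey \cite{Pisier} and Barron \cite{Barron}. Lemma~\ref{lm:mean} is a Fourier series version of the representation in \cite{KB}; see also \cite{Breiman}. Makovoz \cite{Mak96,Mak98} found that grouping nearby neurons improves the sampling rate. Splitting a set into a net and a small remainder is a standard way to bound the entropy of its convex hull \cite{BP}.

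The closest precedent for Lemma~\ref{lm:round} is the work of Siegel and Xu \cite{SX}, who subtract an interpolant of the neurons and sample the remainder. Their theorem concerns spaces of type~2, which excludes the uniform norm. Scalar concentration and a union bound are used by Bourgain and Lindenstrauss \cite{BL} and by Mhaskar \cite{Mhaskar}, together with a partition of the parameter set and a random quadrature rule on each cell. Our contribution is the observation that plain rounding, followed by independent samples from a single distribution, is enough in the uniform norm.

In Section~\ref{sec:refine} we also use the fact, exploited in \cite{BL,Mhaskar,SX}, that a ReLU neuron is linear in its parameters away from a hyperplane. For faster rates on spectral Barron spaces, see \cite{MaSX}.

\subsection{Outline of the paper}
Section~\ref{sec:results} contains the statements. Section~\ref{sec:proofs} contains the complete proofs of the three theorems of \cite{LLLZ}. Section~\ref{sec:refine}, which is not needed for them, treats the faster rate and a lower Sobolev index. Section~\ref{sec:end} records the limits of the method.

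\section{Main results}\label{sec:results}

\subsection{Notations}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell^1$ and $\ell^\infty$ norms of a vector, and $\|\cdot\|_{\cC(X)}$ for the supremum norm on a set $X$. Throughout, $n=d+1\ge2$ and $\sigma(s)=\max\{s,0\}$. Let $\cN_P$ be the set of scalar networks with at most $P$ neurons,
\[
 y\longmapsto\sum_{i=1}^P w_i\,\sigma(\langle a_i,y\rangle-b_i),\qquad w_i,b_i\in\R,\quad a_i\in\R^n .
\]
Since $s=\sigma(s)-\sigma(-s)$, affine functions belong to $\cN_2$.

For a compact box $Q\subset\R^n$, the space $\cH^k(Q)$ consists of the restrictions to $Q$ of functions in $\cH^k(\R^n)$, with the quotient norm. For integer $k$ this is the usual Sobolev space with an equivalent norm, by the extension theorem \cite[Thm.~5.24]{AF}. On the torus $\T^n=(\R/2\pi\Z)^n$, the function $F=\sum_{\xi\in\Z^n}c_\xi e^{\ii\langle\xi,\cdot\rangle}$ has squared $\cH^k$ norm $\sum_\xi(1+\|\xi\|^2)^k|c_\xi|^2$. For vector-valued functions we add the squared norms of the components. We always use continuous representatives.

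\subsection{Semi-autonomous neural ODE}
The parameters of \eqref{eq:node} are $\Theta=(W_i,A_i^1,A_i^2,B_i)_{i=1}^P$, with $A_i^1\in\R^{d\times d}$ and $W_i,A_i^2,B_i\in\R^d$. The $j$-th component of $f_\Theta$ involves only the $j$-th rows of these parameters. Hence \emph{the fields $f_\Theta$ of width $P$ are exactly the $d$-tuples of elements of $\cN_P$}, in the variable $y=(x,t)$. They are globally Lipschitz, so \eqref{eq:node} has a unique global solution $\x_{z_0}$.

\subsection{Main results}
Fix $T>0$, a nonempty compact set $K\subset\R^d$, and a field $f\colon\R^d\times[0,T]\to\R^d$.

\begin{ass}\label{a1}
The field $f$ is continuous in $t$, and $L$-Lipschitz in $x$ for each $t\in[0,T]$.
\end{ass}

Under this assumption $f$ is jointly continuous, and \eqref{eq:ode} has a unique solution $\z_{z_0}$. We set
\[
 \err(\Theta)=\sup_{z_0\in K}\|\z_{z_0}-\x_{z_0}\|_{\cC([0,T])}.
\]

\begin{theorem}[{\cite[Thm.~2.1]{LLLZ}}]\label{th:uap}
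Under Assumption~\ref{a1}, for every $\eps>0$ and all sufficiently large $P$ there is a parameter $\Theta$ of width $P$ with $\err(\Theta)\le\eps$.
\end{theorem}

A rate requires more regularity.

\begin{ass}\label{a2}
For some $k>(d+1)/2+2$, the field $f$ belongs to $\cH^k(Q;\R^d)$ for every compact box $Q\subset\R^d\times[0,T]$.
\end{ass}

\begin{theorem}[{\cite[Thm.~2.3]{LLLZ}}]\label{th:rate}
Under Assumptions~\ref{a1} and~\ref{a2}, there is a constant $C_{T,K,f}$ such that, for every $P\ge3$, some parameter $\Theta$ of width $P$ satisfies
\[
 \err(\Theta)\le \frac{C_{T,K,f}}{\sqrt P}.
\]
\end{theorem}

\begin{remark}[Form of the constant]\label{rem:const}
Define
\begin{equation}\label{eq:box}
 r=\Bigl(1+\max_{z\in K}\|z\|+T\max_{t\in[0,T]}\|f(0,t)\|\Bigr)e^{LT},\qquad Q=[-3r,3r]^d\times[0,T].
\end{equation}
The proof gives $C_{T,K,f}=C_{Q,k}\,Te^{LT}\|f\|_{\cH^k(Q)}$, where $C_{Q,k}$ depends only on $Q$ and $k$. In \cite[Rem.~2.6]{LLLZ} the Sobolev norm also appears in the exponential, through the Lipschitz constant of $f_\Theta$. We never need to estimate that constant.
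\end{remark}

Next, let $\rho$ and $\rho_\Theta$ be the weakly continuous, probability-valued solutions of
\[
 \partial_t\rho+\operatorname{div}_x(f\rho)=0,\qquad
 \partial_t\rho_\Theta+\operatorname{div}_x(f_\Theta\rho_\Theta)=0,\qquad \rho(0)=\rho_\Theta(0)=\rho_0 .
\]
The Wasserstein distance $\mathbb{W}_1(\mu,\nu)$ is the infimum of $\int\|x-x'\|\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$.

\begin{ass}\label{a3}
The measure $\rho_0$ is a probability measure with compact support.
\end{ass}

\begin{theorem}[{\cite[Thm.~2.7]{LLLZ}}]\label{th:trans}
Under Assumptions~\ref{a1}--\ref{a3}, there is a constant $C_{T,f,\rho_0}$ such that, for every $P\ge3$, some parameter $\Theta$ of width $P$ satisfies
\[
 \sup_{t\in[0,T]}\mathbb{W}_1(\rho(t),\rho_\Theta(t))\le\frac{C_{T,f,\rho_0}}{\sqrt P}.
\]
\end{theorem}

The last statement is obtained in \cite[Rem.~3.6]{LLLZ} from \cite{Bach,Matousek,Siegel}.

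\begin{theorem}\label{th:fast}
Theorems~\ref{th:rate} and~\ref{th:trans} remain true, with other constants, when $P^{-1/2}$ is replaced by $P^{-\frac12-\frac{3}{2(d+1)}}$.
\end{theorem}

\section{Proof of main results}\label{sec:proofs}

\subsection{Approximation rate for shallow networks}
We work on the ball $D$, with neurons indexed by the set $\Gamma$:
\begin{gather*}
 D=\{y\in\R^n:\|y\|_1\le1\},\qquad
 \Gamma=\{(a,b)\in\R^n\times\R:\|a\|_\infty=1,\ |b|\le1\},\\
 \sigma_\theta(y)=\sigma(\langle a,y\rangle-b)\quad\text{for }\theta=(a,b)\in\Gamma .
\end{gather*}
Each $\sigma_\theta$ is bounded by $2$ on $D$ and is $1$-Lipschitz for $\|\cdot\|_1$. Moreover,
\begin{equation}\label{eq:lip}
 \|\sigma_\theta-\sigma_{\theta'}\|_{\cC(D)}\le2\|\theta-\theta'\|_\infty .
\end{equation}

\begin{lemma}[Mean of a random neuron]\label{lm:mean}
Let $k>n/2+2$, and let $F=\sum_\xi c_\xi e^{\ii\langle\xi,\cdot\rangle}\in\cH^k(\T^n)$ be real-valued. Put $v_\xi=\|\xi\|_\infty^2|c_\xi|$ and $v=v(F)=\sum_\xi v_\xi$. Then $v\le C_{n,k}\|F\|_{\cH^k(\T^n)}$, and there are an affine function $\ell$ and a random pair $(w,\theta)\in[-1,1]\times\Gamma$ such that
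\[
 F=\ell+2v\,\E[w\sigma_\theta]\quad\text{on }D .
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $v\le\bigl(\sum_{\xi\ne0}\|\xi\|_\infty^{4-2k}\bigr)^{1/2}\|F\|_{\cH^k(\T^n)}$. The series converges because $2k-4>n$. Write
\begin{equation}\label{eq:ridge}
 F(y)=c_0+\sum_{\xi\ne0}h_\xi(\langle a_\xi,y\rangle),\qquad
 a_\xi=\frac{\xi}{\|\xi\|_\infty},\qquad
 h_\xi(s)=\operatorname{Re}\bigl(c_\xi e^{\ii\|\xi\|_\infty s}\bigr).
\end{equation}
The functions $h_\xi$, $h_\xi'$ and $h_\xi''$ are bounded by $v_\xi$. We may therefore insert Taylor's formula
\begin{equation}\label{eq:taylor}
 h(s)=h(-1)+h'(-1)(s+1)+\int_{-1}^1h''(b)\,\sigma(s-b)\,db,\qquad |s|\le1,
\end{equation}
in each term and sum. For an affine function $\ell$, this gives
\[
 F(y)=\ell(y)+\sum_{\xi\ne0}\int_{-1}^1h_\xi''(b)\,\sigma(\langle a_\xi,y\rangle-b)\,db,\qquad y\in D .
\]
If $v=0$ we are done. Otherwise, draw $\xi$ with probability $v_\xi/v$, draw $b$ independently and uniformly from $[-1,1]$, and set $\theta=(a_\xi,b)$ and $w=h_\xi''(b)/v_\xi$.
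\end{proof}

We need the following form of the classical Chernoff bound. Let $Y$ be a real random variable with $|Y|\le\delta$ and $\E Y^2\le V$, and let $\bar Y$ be the average of $N$ independent copies. Then
\begin{equation}\label{eq:tail}
 \mathbb{P}\bigl(|\bar Y-\E Y|>\eps\bigr)\le2e^{-N\eps^2/(4V)}\qquad\text{for }0<\eps\le V/\delta .
\end{equation}
To see this, put $\lambda=\eps/(2V)$ and $u=\pm\lambda(Y-\E Y)$. Since $|u|\le1$, we have $\E e^u\le\E(1+u+u^2)\le e^{\lambda^2V}$. Markov's inequality then bounds each tail by $e^{N(\lambda^2V-\lambda\eps)}=e^{-N\eps^2/(4V)}$.

The next lemma is the main step.

\begin{lemma}[Round, then sample]\label{lm:round}
Let $(w,\theta)$ be any random pair in $[-1,1]\times\Gamma$, and let $G=\E[w\sigma_\theta]$. For every $P\ge1$ there is $g\in\cN_P$ with $\|G-g\|_{\cC(D)}\le C_n/\sqrt P$, where $C_n$ depends only on $n$.
\end{lemma}

\begin{proof}
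Fix an integer $m\ge1$, and put $\delta=2/m$, $\eps=m^{-n/2}$ and $N=16n^2m^n$. Note that $\eps\le\delta$.

\smallskip\noindent\textbf{Step 1} (Rounding).
Let $\theta'$ be obtained by rounding each coordinate of $\theta$ down to a multiple of $1/m$. Coordinates equal to $\pm1$ do not move, so $\theta'\in\Gamma$ and $\theta'$ takes at most $2n(2m+1)^n$ values. Write
\[
 G=G_0+\E Y,\qquad G_0=\E[w\sigma_{\theta'}],\qquad Y=w(\sigma_\theta-\sigma_{\theta'}).
\]
The function $G_0$ is a network with one neuron for each value of $\theta'$. The random function $Y$ belongs to $\cN_2$, is $2$-Lipschitz, and satisfies $|Y|\le\delta$ on $D$ by \eqref{eq:lip}.

\smallskip\noindent\textbf{Step 2} (Sampling).
Let $\bar Y$ be the average of $N$ independent copies of $Y$. By \eqref{eq:tail} with $V=\delta^2$,
\[
 \mathbb{P}\bigl(|\bar Y(y)-\E Y(y)|>\eps\bigr)\le2e^{-n^2m^2}\qquad\text{for each }y\in D .
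\]
Let $S$ be a maximal $\eps$-separated subset of $D$ for $\|\cdot\|_1$. Every point of $D$ is within $\eps$ of $S$, and comparing volumes gives $\#S\le(3/\eps)^n=3^nm^{n^2/2}$. Since $2\cdot3^n<e^{n^2}$ and $\sqrt m\le e^{m^2-1}$, we have
\[
 \#S\cdot2e^{-n^2m^2}<1 .
\]
Hence some realization satisfies $|\bar Y-\E Y|\le\eps$ on $S$. As $\bar Y-\E Y$ is $4$-Lipschitz, the network $g=G_0+\bar Y$ satisfies
\[
 \|G-g\|_{\cC(D)}\le5m^{-n/2}.
\]
It has at most $\gamma m^n$ neurons, where $\gamma=2n3^n+32n^2$.

If $P\ge\gamma$, take the largest $m$ with $\gamma m^n\le P$, so that $P<\gamma(2m)^n$. If $P<\gamma$, take $g=0$, whose error is at most $2$. In both cases the claim holds with $C_n=5\sqrt{2^n\gamma}$.
\end{proof}

\begin{corollary}\label{cor:box}
Let $Q\subset\R^n$ be a compact box and let $k>n/2+2$. For every $F\in\cH^k(Q;\R^d)$ and every $P\ge3$ there is a parameter $\Theta$ of width $P$ with
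\[
 \|F-f_\Theta\|_{\cC(Q)}\le\frac{C_{Q,k}\|F\|_{\cH^k(Q)}}{\sqrt P}.
\]
\end{corollary}

\begin{proof}
It suffices to approximate each component $F_j$ from $\cN_P$. Extend $F_j$ to $\R^n$ and multiply by a fixed smooth cutoff that equals $1$ on $Q$ and is supported in a dilate $RD$. Then $y\mapsto F_j(Ry)$ is supported in $D\subset(-\pi,\pi)^n$, so it defines an element of $\cH^k(\T^n)$ of norm at most $C_{Q,k}\|F_j\|_{\cH^k(Q)}$. Apply Lemma~\ref{lm:mean} to it. Use two neurons for $\ell$, use the other $P-2\ge P/3$ in Lemma~\ref{lm:round}, and undo the dilation.
\end{proof}

\subsection{Proof of Theorem~\ref{th:uap}}
From now on $r$ and $Q$ are given by \eqref{eq:box}. Since $\|f(z,t)\|\le\|f(0,t)\|+L\|z\|$, Gr\"onwall's inequality gives $\|\z_{z_0}(t)\|\le r$ for all $z_0\in K$ and $t\in[0,T]$.

\begin{lemma}[From fields to trajectories]\label{lm:flow}
Under Assumption~\ref{a1}, if $\|f-f_\Theta\|_{\cC(Q)}\le\eta$, then
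\[
 \min\{\err(\Theta),\err(0)\}\le\eta Te^{LT},
\]
where $0$ is the zero parameter of the same width.
\end{lemma}

\begin{proof}
The zero parameter has constant trajectories, so $\err(0)\le2r$. We may thus assume that $\eta Te^{LT}<2r$. Fix $z_0\in K$, and let $\tau\le T$ be the largest time such that $\|\x_{z_0}\|\le3r$ on $[0,\tau]$. For $t\le\tau$, adding and subtracting $f(\x_{z_0}(s),s)$ in the integral equations gives
\[
 \|\x_{z_0}(t)-\z_{z_0}(t)\|\le\eta T+L\int_0^t\|\x_{z_0}(s)-\z_{z_0}(s)\|\,ds .
\]
By Gr\"onwall's inequality, the left-hand side is at most $\eta Te^{LT}<2r$. In particular $\|\x_{z_0}(\tau)\|<3r$, which forces $\tau=T$.
\end{proof}

To prove Theorem~\ref{th:uap}, put $\eta=\eps/(Te^{LT})$. By the Weierstrass theorem, some polynomial field is within $\eta/2$ of $f$ on $Q$. For all large $P$, Corollary~\ref{cor:box} gives a field $f_\Theta$ of width $P$ within $\eta/2$ of this polynomial. Lemma~\ref{lm:flow} finishes the proof. \qed

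\subsection{Proof of Theorem~\ref{th:rate}}
Apply Corollary~\ref{cor:box} to $f|_Q$, and then Lemma~\ref{lm:flow} with $\eta=C_{Q,k}\|f\|_{\cH^k(Q)}/\sqrt P$. This gives the theorem with the constant of Remark~\ref{rem:const}. \qed

\subsection{Proof of Theorem~\ref{th:trans}}\label{sec:trans}
Take $\Theta$ from Theorem~\ref{th:rate} with $K=\operatorname{supp}\rho_0$. For a continuous field that is uniformly Lipschitz in space, the solution of the continuity equation is the push-forward of $\rho_0$ by the flow \cite[Prop.~4 and Rem.~7]{AC}. The image of $\rho_0$ under $z_0\mapsto(\z_{z_0}(t),\x_{z_0}(t))$ is therefore a coupling of $\rho(t)$ and $\rho_\Theta(t)$. Hence
\[
 \mathbb{W}_1(\rho(t),\rho_\Theta(t))\le\int_K\|\z_{z_0}(t)-\x_{z_0}(t)\|\,d\rho_0(z_0)\le\frac{C_{T,K,f}}{\sqrt P}
\]
for every $t\in[0,T]$. \qed

\section{Refinements}\label{sec:refine}

\subsection{Proof of Theorem~\ref{th:fast}}
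Put $\beta=\frac12+\frac3{2n}$, so that $2/n<\beta\le5/4$. It suffices to approximate every $F$ as in Lemma~\ref{lm:mean} on $D$, from $\cN_P$, with error at most $C_{n,k}\|F\|_{\cH^k(\T^n)}P^{-\beta}$. The arguments from Corollary~\ref{cor:box} to Section~\ref{sec:trans} then apply with this rate.

\smallskip\noindent\textbf{Step 1} (Unbiased rounding).
Let $(w,\theta)$ be the pair constructed in Lemma~\ref{lm:mean}, and let $G=\E[w\sigma_\theta]$. Recall that in $\theta=(a,b)$ the bias $b$ is uniform and independent of $a$. Round each coordinate of $\theta$ up or down at random to an adjacent multiple of $1/m$, in such a way that $\E'\theta'=\theta$. Here $\E'$ averages over the rounding only. Put $\delta=2/m$ and
\[
 G_0=\E[w\,\E'\sigma_{\theta'}],\qquad Y=w(\sigma_\theta-\E'\sigma_{\theta'})\in\cN_{2^n+1}.
\]
As before, $G=G_0+\E Y$, the network $G_0$ has at most $2n(2m+1)^n$ neurons, and $Y$ is $2$-Lipschitz and bounded by $\delta$ on $D$.

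Fix $y\in D$. If $|\langle a,y\rangle-b|>\delta$, rounding cannot change the sign of $\langle a,y\rangle-b$. Since $\sigma$ is linear on each half-line, $Y(y)=0$ in that case. The opposite case has probability at most $\delta$, so $\E Y(y)^2\le\delta^3$.

Fix $\alpha\in[2/n,\beta)$, and take $N=m^n$ and $\eps=N^{-\alpha}\le\delta^2$. By \eqref{eq:tail} with $V=\delta^3$, the probability that $|\bar Y-\E Y|>\eps$ somewhere on a maximal $\eps$-separated subset of $D$ is at most
\[
 2\cdot3^nm^{\alpha n^2}\exp\bigl(-m^{2n(\beta-\alpha)}/32\bigr).
\]
This is less than $1$ once $m\ge m_0(n,\alpha)$. For such $m$, some realization of $G_0+\bar Y$ has $\mathcal{O}(m^n)$ neurons and error at most $5m^{-\alpha n}$. Choose $m$ in terms of $P$ as in Lemma~\ref{lm:round}, using the zero network when $P$ is too small to allow $m\ge m_0$. We obtain, for every $P\ge3$, a network $g\in\cN_P$ with
\begin{equation}\label{eq:alpha}
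 \|F-g\|_{\cC(D)}\le C_{n,\alpha}\,v(F)\,P^{-\alpha}.
\end{equation}

\smallskip\noindent\textbf{Step 2} (Reaching the exponent $\beta$).
Put $\kappa=k-2-n/2>0$ and $\Lambda=P^{1/(4n)}$. Let $F_1$ be the sum of the terms of \eqref{eq:ridge} with $0<\|\xi\|_\infty\le\Lambda$, and let $F_2=F-F_1$. The Cauchy--Schwarz inequality gives $v(F_2)\le C_{n,k}\Lambda^{-\kappa}\|F\|_{\cH^k(\T^n)}$. Hence \eqref{eq:alpha}, with $\alpha=\max\{2/n,\ \beta-\kappa/(4n)\}$, approximates $F_2$ from $\cN_P$ with error at most $C_{n,k}\|F\|_{\cH^k(\T^n)}P^{-\beta}$.

The sum $F_1$ has at most $3^nP^{1/4}$ terms. Replace each profile $h_\xi$ by its piecewise linear interpolant on $J=\lceil P^{3/4}\rceil$ equal subintervals of $[-1,1]$. This takes $J+1$ neurons and causes an error of at most $v_\xi/(2J^2)$. Thus at most $3^{n+1}P$ neurons approximate $F_1$ with error at most $v(F)P^{-3/2}\le v(F)P^{-\beta}$.

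Altogether we have the required error with $(3^{n+1}+1)P$ neurons. Replacing $P$ by $\lfloor P/(3^{n+1}+1)\rfloor$ changes only the constant. For the finitely many $P$ where this integer is less than $3$, the zero network suffices. \qed

\subsection{A lower Sobolev index}
It is noted in \cite[Rem.~2.8]{LLLZ} that, by \cite[Thm.~1]{MaoSX}, Theorems~\ref{th:rate} and~\ref{th:trans} hold for $k\ge(n+3)/2$. In our proof only Lemma~\ref{lm:mean} has to change. We recall the argument of \cite{MaoSX} in our notation.

Let $F(y)=\int\hat F(\xi)e^{\ii\langle\xi,y\rangle}d\xi$ be a real function in $\cH^{(n+3)/2}(\R^n)$. Write $\xi=\lambda a$ with $\lambda>0$ and $\|a\|_\infty=1$. Then $d\xi=\lambda^{n-1}d\lambda\,da$, where $da$ is surface measure on the boundary of the cube. Thus
\[
 F(y)=\int h_a(\langle a,y\rangle)\,da,\qquad
 h_a(s)=\operatorname{Re}\int_0^\infty\hat F(\lambda a)\,\lambda^{n-1}e^{\ii\lambda s}\,d\lambda .
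\]
Plancherel's theorem in one variable gives
\[
 \int\|h_a\|_{\cH^2(\R)}^2\,da\le C\int(1+\|\xi\|_\infty^2)^2\,\|\xi\|_\infty^{n-1}|\hat F(\xi)|^2\,d\xi\le C_n\|F\|^2_{\cH^{(n+3)/2}(\R^n)} .
\]
The quantities $|h_a(-1)|$, $|h_a'(-1)|$ and $\int_{-1}^1|h_a''|$ are at most $C\|h_a\|_{\cH^2(\R)}$, so we may integrate \eqref{eq:taylor} over $a$. This gives $F=\ell+M\,\E[w\sigma_\theta]$ on $D$, where
\[
 M=\int\!\!\int_{-1}^1|h_a''(b)|\,db\,da\le C_n\|F\|_{\cH^{(n+3)/2}(\R^n)} .
\]
When $M>0$, the parameter $\theta=(a,b)$ has density $|h_a''(b)|/M$ and $w=\operatorname{sign}h_a''(b)$. Lemma~\ref{lm:round} applies to this pair, and the rest of Section~\ref{sec:proofs} goes through without periodization.

\section{Conclusions and future works}\label{sec:end}
The rate $P^{-1/2}$ for SA-NODEs follows from a Fourier expansion, Taylor's formula, one rounding, one union bound and Gr\"onwall's inequality.

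The method has two limits. First, the constant in Lemma~\ref{lm:round} is exponential in the dimension, whereas chaining and contraction give polynomial constants for this step. This does not affect Theorem~\ref{th:rate}, whose constant may depend on $d$ in any way. Second, our proof of Theorem~\ref{th:fast} uses the uniform law of the bias and the strict inequality in Assumption~\ref{a2}. It does not give the faster rate at the index $k=(n+3)/2$. That case is known \cite[Cor.~1]{MaoSX} through the discrepancy estimates of \cite{Siegel}, and an elementary proof of it would be of interest.

\end{document}
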